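# Sharp generalization error bounds for learning to rank: How much does the length of document lists matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query-level learning to rank with $n$ queries, $m$ documents per query, norm-bounded linear scoring functions, and a loss that is Lipschitz in the $\ell_\infty$ norm. Tewari and Chaudhuri proved a uniform generalization bound of order $\log n\sqrt{\log(mn)/n}$. We find the exact worst-case order. For convex losses, including ListNet, the rate of uniform convergence is $\sqrt{\log(em)/n}$. For general Lipschitz losses it is $\sqrt{K\log(1+m/K)/n}$, where $K=1+\log_2(1+n/\log(1+m))$, and no algorithm has smaller worst-case excess risk. Both rates are truncated at a constant. We also sharpen the bounds for $\ell_1$ regularization and for smooth losses.

## 1. Introduction

A learning to rank algorithm is trained on queries, each with a list of documents and their relevance labels. It typically fits a scoring function by minimizing a surrogate loss, and ranks new documents by their scores. A generalization error bound controls the gap between the surrogate loss on training queries and on unseen ones. Since lists can be long, the dependence of this gap on the list length $m$ is important.

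Chapelle and Wu (2010) gave a bound of order $\sqrt{m/n}$ for losses that are Lipschitz in $\ell_2$ (see also Maurer, 2016). Tewari and Chaudhuri (2015) observed that common surrogates are Lipschitz in $\ell_\infty$, and obtained the uniform bound $\log n\sqrt{\log(mn)/n}$. For convex losses, they also showed that two particular algorithms attain excess risk $1/\sqrt n$.

Later results for $\ell_\infty$-Lipschitz losses cover multi-class learning (Lei et al., 2019) and general function classes (Foster and Rakhlin, 2019), but retain logarithmic factors in $n$. Even when the loss is the maximum of the scores, the best bound we know has a factor $\log(n/m)\sqrt{\log m}$. It is due to Appert and Catoni (2021) for clustering, and to Zhivotovskiy for Rademacher complexity (see Attias and Kontorovich, 2024, Theorem 6).

We ask which of these logarithms are necessary. Our first contribution (Theorems 2 and 7) is that for convex losses exactly one factor $\sqrt{\log m}$ is needed. Our second contribution (Theorems 1 and 8) is the minimax rate for possibly non-convex losses, up to absolute constants, for all $m\ge2$ and all $n$. This rate shows that a bound of the form $c(m)/\sqrt n$ requires $c(m)$ of order $\sqrt m$. Our final contribution (Theorems 10 and 12) is to improve the bounds for high-dimensional features and smooth losses. Table 1 gives a summary. Proofs omitted from the main text are in the appendix.

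**Table 1.** Logarithmic factors in uniform generalization bounds, with norm and loss parameters held constant. The factors multiply $1/\sqrt n$ in the first three rows and the optimistic rate $1/n$ in the last.

| Setting | Tewari and Chaudhuri | This paper | Matching lower bound |
|---|---|---|---|
| Convex, Lipschitz | $\log n\sqrt{\log(mn)}$ | $\sqrt{\log(em)}$ | For uniform convergence |
| Lipschitz | $\log n\sqrt{\log(mn)}$ | $\sqrt{K\log(1+m/K)}$ | For every algorithm |
| Lipschitz, $\ell_1$ ball | $\log^{5/2}(mn)\sqrt{\log d}$ | $\sqrt{K\log(1+m)\log(ed)}$ | Not proved |
| Smooth | $\log^2 n\,\log(mn)$ | $\log(emn)$ | Not proved |

Our proofs build on several existing ideas. Chaining with information in place of covering numbers appears in Asadi et al. (2018), Liu (2025) and Zadik (2026). Low-information decompositions of a measure into components of small covariance are due to Eldan (2020); see also El Alaoui and Montanari (2022). We obtain subgaussian components from the optimality conditions of a rate-distortion problem with Bregman distortion (cf. Banerjee et al., 2005). It is also known that uniform convexity can replace the number of chaining scales by its square root (Talagrand, 2014; van Handel, 2018). Lee (2023) and Jambulapati et al. (2023) exploit this for norms similar to ours in hypergraph sparsification.

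## 2. Preliminaries

We use the setting of Tewari and Chaudhuri (2015). An example is a pair $(X,y)$. The rows of $X\in\mathbb R^{m\times d}$ are the document features, and $y\in\mathbb R^m$ holds the labels. A weight vector $w$ gives scores $Xw$ and loss $\phi(Xw,y)$. We write $L_\phi(w)$ for the expected loss, and $\hat L_\phi(w)$ for the average loss on $n$ iid examples $(X^{(i)},y^{(i)})$. Their minimizers over the class at hand are $w^\star$ and $\hat w$. The $j$th row of $X^{(i)}$ is $x_{ij}$.

The class $\mathcal F_2=\{w:\|w\|_2\le W_2\}$ is used with rows of $\ell_2$ norm at most $R_X$. The class $\mathcal F_1=\{w:\|w\|_1\le W_1\}$ is used with rows of $\ell_\infty$ norm at most $\bar R_X$. We call $\phi$ *$G_\phi$-Lipschitz*, respectively *$H_\phi$-smooth*, if for all $s,s',y$,
$$|\phi(s,y)-\phi(s',y)|\le G_\phi\|s-s'\|_\infty,\qquad \|\nabla_s\phi(s,y)-\nabla_s\phi(s',y)\|_1\le H_\phi\|s-s'\|_\infty .$$
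Unless these constants are displayed, proofs rescale the weights, features and loss so that the norm bounds and $G_\phi$ (or $H_\phi$) equal $1$.

With $\sigma$ uniform on $\{\pm1\}^n$, the empirical Rademacher complexity is
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F)=\mathbb E_\sigma\sup_{w\in\mathcal F}\frac1n\sum_i\sigma_i\phi(X^{(i)}w,y^{(i)}).$$
Suppose it is at most $\varepsilon$ for every sample. Symmetrization (see Bartlett and Mendelson, 2002) gives
$$\mathbb E L_\phi(\hat w)-L_\phi(w^\star)\le\mathbb E\sup_{w\in\mathcal F}\big(L_\phi(w)-\hat L_\phi(w)\big)\le2\varepsilon. \tag{1}$$
If the loss lies in $[0,B]$ on the class, McDiarmid's inequality then gives, with probability at least $1-\delta$,
$$\forall w\in\mathcal F,\quad L_\phi(w)\le\hat L_\phi(w)+2\varepsilon+B\sqrt{\log(1/\delta)/(2n)}. \tag{2}$$

A random variable $\xi$ is *$v$-subgaussian* if $\mathbb Ee^{t\xi}\le e^{vt^2/2}$ for all $t$. This implies $\mathbb E\xi^2\le v$. If each $\xi_j$ is $v_j$-subgaussian with $v_j\le1$, then
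$$\mathbb Ee^{\xi_j^2/4}\le(1-v_j/2)^{-1/2}\le1+\frac{v_j}2,\qquad \mathbb E\max_j\xi_j^2\le4\log\Big(1+\frac12\sum_jv_j\Big). \tag{3}$$
For the first bound, write $e^{\xi^2/4}=\mathbb E_ge^{g\xi/\sqrt2}$ with $g$ standard normal. For the second, use Jensen's inequality and $\max_je^{\xi_j^2/4}\le1+\sum_j(e^{\xi_j^2/4}-1)$.

Finally, define
$$M=\log(1+m),\quad K=1+\log_2\Big(1+\frac nM\Big),\quad \kappa=K\log\Big(1+\frac mK\Big),\quad \rho(m,n)=\min\Big\{1,\sqrt{\frac\kappa n}\Big\}.$$
For $b>0$, the function $t\mapsto t\log(1+b/t)$ increases to $b$. Hence $M\le\kappa\le m$.

## 3. Application to Specific Losses

Before the technical development, we illustrate Theorem 7. It bounds the Rademacher complexity for a convex loss by $61G_\phi W_2R_X\sqrt{\log(em)/n}$.

### 3.1 Application to ListNet

Let $P_j(s)=e^{s_j}/\sum_le^{s_l}$. The ListNet loss (Cao et al., 2007) is $\phi_{\rm LN}(s,y)=-\sum_jP_j(y)\log P_j(s)$. It is convex, and its gradient $P(s)-P(y)$ has $\ell_1$ norm at most $2$. Therefore
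$$\widehat{\mathfrak R}_n(\phi_{\rm LN}\circ\mathcal F_2)\le122\,W_2R_X\sqrt{\log(em)/n}.$$
Theorem 2 shows that this order is attained by ListNet itself when $W_2R_X\ge4\log m$ and $n\ge\log_2m$.

### 3.2 Application to Smoothed DCG@1

This non-convex surrogate of Chapelle and Wu (2010) is $\phi_{\rm SD}(s,y)=\sum_jg_jP_j(s/\eta)$. Here $g_j=2^{y_j}-1\in[0,g_{\max}]$ and $\eta>0$ is a smoothing parameter. We can write $\phi_{\rm SD}=g_{\max}e^{\psi_1-\psi_2}$, where
$$\psi_1=\log\sum_j\frac{g_j}{g_{\max}}e^{s_j/\eta}\ \le\ \psi_2=\log\sum_je^{s_j/\eta}.$$
For a query whose gains all vanish, take $\psi_1=\psi_2$. This shifts its loss by a constant, which does not affect $\widehat{\mathfrak R}_n$.

Both $\psi_1$ and $\psi_2$ are convex and $1/\eta$-Lipschitz. The exponential is $1$-Lipschitz on $(-\infty,0]$, so the scalar contraction principle (Ledoux and Talagrand, 1991) removes it. Two applications of Theorem 7 give
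$$\widehat{\mathfrak R}_n(\phi_{\rm SD}\circ\mathcal F_2)\le122\,(g_{\max}/\eta)\,W_2R_X\sqrt{\log(em)/n}.$$

### 3.3 Application to maxima of linear functions

Consider $x\mapsto\max_{j\le m}\langle w_j,x\rangle$, with $x$ and every $w_j$ in the unit ball. Stack the $w_j$ into one vector of norm at most $\sqrt m$, and use the documents $e_j\otimes x$. The Rademacher complexity is then at most $61\sqrt{m\log(em)/n}$. This removes the factor $\log(n/m)$ from Zhivotovskiy's bound.

The same factor disappears from the $k$-means bound of Appert and Catoni (2021), with $m$ centers. This follows from the linearization $\min_j\|x-c_j\|_2^2=\|x\|_2^2-\max_j\langle(c_j,\|c_j\|_2^2),(2x,-1)\rangle$.

## 4. How Much Does the Length of Document Lists Matter?

Our starting point is Theorem 9 of Tewari and Chaudhuri (2015), which rests on their estimate
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F_2)\le10\,G_\phi W_2R_X\sqrt{\frac{\log_2(3mn)}n}\;\log\frac{6B\sqrt n}{5G_\phi W_2R_X\sqrt{\log_2(3mn)}}.$$
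For $m=1$, scalar contraction removes both logarithms. Our first result limits what can be removed for longer lists. For an arbitrary scoring function $F$, write $L_\phi(F)=\mathbb E\phi(F(X),y)$.

**Theorem 1.** *Let $m\ge2$ and $n\ge1$. There are a dimension $d\le2mn$ and a non-negative $G_\phi$-Lipschitz loss, with binary labels, for which the following holds. For every algorithm that returns a scoring function $\hat F$, linear or not, some distribution satisfies*
$$\mathbb EL_\phi(\hat F)-\min_{w\in\mathcal F_2}L_\phi(w)\ge\tfrac1{42}\,G_\phi W_2R_X\,\rho(m,n).$$

The construction divides the list into $J$ blocks and hides a separate estimation problem in each, at geometrically decreasing score scales. At any score vector the loss is sensitive to only one scale, so its Lipschitz constant does not grow with $J$. The errors of the $J$ problems nevertheless add up.

Two regimes are worth noting. If $m\ge K^2$, then $\kappa$ is of order $K\log m$, so a factor $\sqrt{\log n}$ is unavoidable once $n\ge\log^2m$. If $m$ is fixed and $n\to\infty$, then $\kappa\to m$. Thus the $\sqrt{m/n}$ rate of Chapelle and Wu is eventually optimal, even under the stronger $\ell_\infty$ assumption.

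For convex losses, online gradient descent has excess risk $O(1/\sqrt n)$ (Tewari and Chaudhuri, 2015, Theorem 5). Uniform convergence, however, still depends on $m$.

**Theorem 2.** *Let $m\ge2$ and $h=\min\{n,\lfloor\log_2m\rfloor\}$. There is a distribution, with $d\le m$, under which the convex loss $\phi(s,y)=G_\phi\|s\|_\infty$ satisfies*
$$\mathbb E\sup_{w\in\mathcal F_2}\big(L_\phi(w)-\hat L_\phi(w)\big)\ge\tfrac14G_\phi W_2R_X\sqrt{h/n}.$$
*If $W_2R_X\ge4\log m$, the same quantity for ListNet is at least $\frac1{16}W_2R_X\sqrt{h/n}$.*

The next three sections prove matching upper bounds.

## 5. Chaining by Subgaussian Decomposition

Fix a sample and a non-empty compact class $\mathcal F$, and put $f_i(v)=\phi(X^{(i)}v,y^{(i)})$. For each sign vector $\sigma$, choose a maximizer $w=w(\sigma)\in\mathcal F$ of $\sum_i\sigma_if_i(\cdot)$. We will reveal information about $\sigma$ in stages, so that the random vector $w$ becomes more and more concentrated. The next lemma provides one stage.

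**Lemma 3.** *Let $P$ be a distribution on $\{\pm1\}^n$, and write $\mu(Q)=\mathbb E_Qw$. Let $\Psi$ be differentiable and $1$-strongly convex with respect to a norm $\|\cdot\|$, that is,*
$$D_\Psi(v',v):=\Psi(v')-\Psi(v)-\langle\nabla\Psi(v),v'-v\rangle\ge\tfrac12\|v'-v\|^2 .$$
*Then $P$ is a finite mixture $\sum_c\alpha_cP^c$, with all $\alpha_c>0$, such that:*

*(a) $\sum_c\alpha_c\,\mathrm{KL}(P^c\|P)\le\sum_c\alpha_c\Psi(\mu(P^c))-\Psi(\mu(P))$.*

*(b) Under each $P^c$ and for every $x$, the variable $\langle x,w-\mu(P^c)\rangle$ is $\|x\|_\star^2$-subgaussian, where $\|\cdot\|_\star$ is the dual norm.*

*Proof.* Let $\mathcal J(Q)=\Psi(\mu(Q))+\mathrm{Ent}(Q)$, where Ent is Shannon entropy. The graph of $\mathcal J$ over the simplex is compact, and so is its convex hull. Hence some finite mixture representing $P$ maximizes $\sum_c\alpha_c\mathcal J(P^c)$. Comparing it with the trivial mixture gives (a), because
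$$\mathrm{Ent}(P)-\sum_c\alpha_c\mathrm{Ent}(P^c)=\sum_c\alpha_c\mathrm{KL}(P^c\|P).$$

Now let $Q\ll P^c$. For small $t>0$, $Q_t=(P^c-tQ)/(1-t)$ is a distribution. Splitting $P^c$ into $Q$ and $Q_t$ cannot increase the objective, so $t\mathcal J(Q)+(1-t)\mathcal J(Q_t)\le\mathcal J(P^c)$. Equality holds at $t=0$. Differentiating there, within the support of $P^c$, gives
$$D_\Psi(\mu(Q),\mu(P^c))\le\mathrm{KL}(Q\|P^c).$$
Take $Q\propto e^{\langle x,w\rangle}P^c$ and put $z=\mu(Q)-\mu(P^c)$. Then
$$\log\mathbb E_{P^c}e^{\langle x,w-\mu(P^c)\rangle}=\langle x,z\rangle-\mathrm{KL}(Q\|P^c)\le\langle x,z\rangle-\tfrac12\|z\|^2\le\tfrac12\|x\|_\star^2 .$$
Since $x$ is arbitrary, this proves (b). ∎

Given potentials $\Psi_1,\Psi_2,\dots$, we iterate the lemma. Draw $\sigma$ from the uniform distribution $P_0$. At stage $k\ge1$, decompose $P_{k-1}$ using $\Psi_k$, draw $c$ with probability $\alpha_cP^c(\sigma)/P_{k-1}(\sigma)$, and set $P_k=P^c$. By Bayes' rule, $P_k$ is the law of $\sigma$ given the first $k$ indices drawn. Write $\mathbb E_k$ for expectation given those indices, and define
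$$\mu_k=\mathbb E_kw,\qquad u_k=w-\mu_k,\qquad\Delta_k=\mu_{k+1}-\mu_k=\mathbb E_{k+1}u_k,$$
$$I_k=\mathbb E\,\mathrm{KL}(P_k\|P_{k-1}),\qquad\mathcal I=\sum_{k\ge1}2^{-k}I_k,\qquad V_k=\frac1n\sum_i\mathbb E\big(f_i(w)-\mathbb E_kf_i(w)\big)^2 .$$
Lemma 3(a) gives
$$I_k\le\mathbb E\Psi_k(\mu_k)-\mathbb E\Psi_k(\mu_{k-1}). \tag{4}$$

**Proposition 4.** *For every integer $N\ge0$,*
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F)\le2\Big(\frac{\mathcal I}n\sum_{k=0}^{N-1}2^kV_k\Big)^{1/2}+\sqrt{V_N}.$$

*Proof.* Let $S_k=\mathbb E_k\sigma$ and $f=(f_i(w))_{i\le n}$. Since $S_k$ is a martingale with $S_0=0$,
$$n\widehat{\mathfrak R}_n=\mathbb E\langle\sigma,f\rangle=\sum_{k<N}\mathbb E\langle S_{k+1}-S_k,f-\mathbb E_kf\rangle+\mathbb E\langle\sigma-S_N,f-\mathbb E_Nf\rangle .$$
The last term is at most $n\sqrt{V_N}$. By Cauchy–Schwarz, the sum is at most
$$\Big(\sum_{k\ge0}2^{-k}\mathbb E\|S_{k+1}-S_k\|_2^2\Big)^{1/2}\Big(n\sum_{k<N}2^kV_k\Big)^{1/2}.$$
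The variational formula for KL gives $\langle z,S_l\rangle\le\mathrm{KL}(P_l\|P_0)+\|z\|_2^2/2$ for every $z$. Taking $z=S_l$ and using the chain rule, we get $\mathbb E\|S_l\|_2^2\le2(I_1+\dots+I_l)$. By orthogonality of martingale increments,
$$\sum_{k\ge0}2^{-k}\mathbb E\|S_{k+1}-S_k\|_2^2=\sum_{l\ge1}2^{-l}\mathbb E\|S_l\|_2^2\le4\mathcal I.\qquad∎$$

For $\mathcal F\subseteq\mathcal F_2$, we adapt the potentials to the documents. Rotate coordinates so that $\frac1{mn}\sum_{i,j}x_{ij}x_{ij}^\top=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Then $\sum_a\lambda_a\le1$. Set
$$c_{k,a}=\max\{1,2^k\lambda_a\},\qquad\Psi_k(v)=2^{k-1}\sum_ac_{k,a}v_a^2 .$$
For a parameter $q\ge1$, let $\Pi_k$ project onto the coordinates with $2^k\lambda_a>1/q$, and let $\Pi_k^\perp$ project onto the others. Put $\tau=3+\log_2q$.

**Lemma 5.** *With these potentials, the following hold for every $q\ge1$.*

*(a) If $\|x\|_2\le1$ and $k\ge0$, then $2^{k/2}\langle x,u_k\rangle$ is $1$-subgaussian under $\mathbb E_k$.*

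*(b) $\mathcal I\le9/2$.*

*(c) If $\|x\|_2\le1$, there are deterministic $v_k(x)\in[0,1]$ with $\sum_{k\ge0}v_k(x)\le\tau$ such that $2^{k/2}\langle\Pi_kx,u_k\rangle$ is $v_k(x)$-subgaussian under $\mathbb E_k$.*

*(d) For $z_k=u_k$, and also for $z_k=\Delta_k$,*
$$\frac1n\sum_{i,j}\sum_{k\ge0}2^k\,\mathbb E\langle\Pi_k^\perp x_{ij},z_k\rangle^2\le\frac{2m}q .$$

Parts (c) and (d) say that, apart from a small remainder, each document contributes at only about $\log q$ scales.

Part (a) gives $\mathbb E\|u_N\|_2^2\le d2^{-N}$. So $V_N\to0$ whenever the $f_i$ are Lipschitz on the unit ball. Let $w_k'$ be a conditionally independent copy of $w$ given the first $k$ stages. By symmetry, $V_k=\frac1n\sum_i\mathbb E(f_i(w)-f_i(w_k'))_+^2$. Proposition 4 and part (b) therefore give
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F)^2\le\frac{18}n\cdot\frac1n\sum_i\sum_{k\ge0}2^k\,\mathbb E\big(f_i(w)-f_i(w_k')\big)_+^2 . \tag{5}$$

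## 6. Bounds for Convex Losses

For a convex loss, one subgradient at $w$ controls every scale in (5). We can therefore sum over scales first and take the maximum over documents afterwards. The next proposition carries this out. Its parameter $\theta$ will be used for smooth losses.

**Proposition 6.** *Let $p_1,\dots,p_n\in\mathbb R^m$ be functions of $w$ with $\|p_i\|_1\le1$. Suppose $\frac1n\sum_i\mathbb E\|p_i\|_1^2\le\theta$, where $0<\theta\le1$. Then*
$$\frac1n\sum_i\sum_{k\ge0}2^k\,\mathbb E\langle p_i,X^{(i)}(w-w_k')\rangle^2\le202\,\theta\log(em/\theta).$$

**Theorem 7.** *Let $\phi$ be real-valued, convex in $s$, and $G_\phi$-Lipschitz. For every sample,*
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F_2)\le61\,G_\phi W_2R_X\sqrt{\frac{\log(em)}n}.$$
*If the loss lies in $[0,B]$ on $\mathcal F_2$, then with probability at least $1-\delta$,*
$$\forall w\in\mathcal F_2,\quad L_\phi(w)\le\hat L_\phi(w)+122\,G_\phi W_2R_X\sqrt{\frac{\log(em)}n}+B\sqrt{\frac{\log(1/\delta)}{2n}}.$$

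*Proof.* Let $p_i$ be a subgradient of $\phi(\cdot,y^{(i)})$ at $X^{(i)}w$. Then $\|p_i\|_1\le1$ and $f_i(w)-f_i(w_k')\le\langle p_i,X^{(i)}(w-w_k')\rangle$. Combine (5) with Proposition 6 at $\theta=1$, and note that $18\cdot202<61^2$. The second claim follows from (2). ∎

The trivial bound $\widehat{\mathfrak R}_n\le G_\phi W_2R_X$ also holds, as one sees by subtracting $f_i(0)$ from $f_i$. Together with Theorem 2, this shows that the worst-case rate of uniform convergence for convex losses is $G_\phi W_2R_X\min\{1,\sqrt{\log(em)/n}\}$, up to absolute constants.

## 7. Bounds for Non-convex Losses

Without convexity, different documents can matter at different scales, so we must take the maximum at each scale separately. Only $K$ scales are relevant, and Lemma 5(c) forces them to share the $m$ documents.

**Theorem 8.** *Let $\phi$ be $G_\phi$-Lipschitz. For every sample,*
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F_2)\le22\,G_\phi W_2R_X\,\rho(m,n).$$
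*If the loss lies in $[0,B]$ on $\mathcal F_2$, then with probability at least $1-\delta$,*
$$\forall w\in\mathcal F_2,\quad L_\phi(w)\le\hat L_\phi(w)+44\,G_\phi W_2R_X\,\rho(m,n)+B\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* In view of the trivial bound and (2), it suffices to prove $\widehat{\mathfrak R}_n\le22\sqrt{\kappa/n}$. The conditional mean minimizes squared error. Comparing it with $f_i(0)$ and with $f_i(\mu_k)$, and using (3) and Lemma 5(a), we obtain
$$V_k\le1,\qquad V_k\le\frac1n\sum_i\mathbb E\max_j\langle x_{ij},u_k\rangle^2\le4M2^{-k}. \tag{6}$$
Take $N=\lceil\log_2n\rceil$, so that $V_N\le4\kappa/n$. The indices with $2^k<M$ contribute at most $2M\le2\kappa$ to $\sum_{k<N}2^kV_k$.

The remaining indices satisfy $M\le2^k<n$, so there are at most $K$ of them. For these, split $x_{ij}=\Pi_kx_{ij}+\Pi_k^\perp x_{ij}$. By (3) and Lemma 5(c),
$$2^kV_k\le\frac8n\sum_i\log\Big(1+\frac12\sum_jv_k(x_{ij})\Big)+\frac2n\sum_{i,j}2^k\,\mathbb E\langle\Pi_k^\perp x_{ij},u_k\rangle^2 .$$
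Sum over these indices. Concavity of the logarithm, monotonicity of $t\log(1+b/t)$, and Lemma 5(c,d) bound the total by
$$8K\log\Big(1+\frac{m\tau}{2K}\Big)+\frac{4m}q .$$
Put $t=m/K$ and choose $q=1+t$. Then $\tau\le3+2t$, so $1+t\tau/2\le(1+t)^2$ and the first term is at most $16\kappa$. Also $m/q=Kt/(1+t)\le\kappa$.

Altogether $\sum_{k<N}2^kV_k\le22\kappa$. Proposition 4 and Lemma 5(b) give $\widehat{\mathfrak R}_n\le(\sqrt{396}+2)\sqrt{\kappa/n}\le22\sqrt{\kappa/n}$. ∎

Combining Theorems 1 and 8 with (1) determines the minimax rate.

**Corollary 9.** *Let $m\ge2$ and $n\ge1$. In the worst case over dimensions and $G_\phi$-Lipschitz losses, the minimax expected excess risk relative to $\mathcal F_2$ lies between $\frac1{42}$ and $44$ times $G_\phi W_2R_X\,\rho(m,n)$. Empirical risk minimization attains the upper bound.*

## 8. Extensions

The method also applies to the two further settings studied by Tewari and Chaudhuri (2015). We do not prove matching lower bounds for these.

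### 8.1 High-dimensional features

Lemma 3 allows any strongly convex potential. Using a squared $\ell_p$ norm gives the following improvement of their Corollary 11, and hence, through (2), of their Theorem 12.

**Theorem 10.** *Let $\phi$ be $G_\phi$-Lipschitz. For every sample,*
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F_1)\le11\,G_\phi W_1\bar R_X\sqrt{\frac{K\log(1+m)\log(ed)}n}.$$

### 8.2 Smooth losses

A smooth loss is close to its linearization at fine scales, so the argument of Section 6 works without convexity. Let $\mathcal F_2(r)=\{w\in\mathcal F_2:\hat L_\phi(w)\le r\}$, and assign complexity zero to the empty class.

**Proposition 11.** *Let $\phi$ be non-negative, $H_\phi$-smooth, and at most $B$ on $\mathcal F_2$. For every sample and every $0<r\le B$,*
$$\widehat{\mathfrak R}_n(\phi\circ\mathcal F_2(r))\le131\,W_2R_X\sqrt{\frac{H_\phi\,r\log(emB/r)}n}.$$

**Theorem 12.** *Under the same assumptions, let $n\ge3$. With probability at least $1-\delta$,*
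$$\forall w\in\mathcal F_2,\quad L_\phi(w)\le\hat L_\phi(w)+C\Big(\sqrt{\frac{L_\phi(w)D_0}n}+\frac{D_0}n\Big),$$
*where $C$ is an absolute constant and*
$$D_0=H_\phi W_2^2R_X^2\log\Big(e+\frac{mnB}{H_\phi W_2^2R_X^2}\Big)+B\big(\log(1/\delta)+\log\log n\big).$$

The first term of $D_0$ has one logarithm. The corresponding term has three in Tewari and Chaudhuri (2015, Theorem 17), as it does in the general scalar bound of Srebro et al. (2010). For the related problem of binary margin error, tight bounds are due to Larsen and Schalburg (2025).

## 9. Conclusion

The effect of list length on generalization depends on the shape of the loss. For convex Lipschitz losses, uniform convergence costs a factor $\sqrt{\log m}$. For general Lipschitz losses, every algorithm pays a factor $\sqrt{K\log(1+m/K)}$, which rises from $\sqrt{\log m}$ to $\sqrt m$ as the sample grows.

Our lower bounds let the feature dimension grow with $m$ and $n$. It would be interesting to find the exact rates for a fixed dimension, and to decide whether Theorems 10 and 12 are sharp.

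## Appendix

### A. Proof of Theorem 1

Let $J,h\ge1$ be integers with
$$J2^h\le m,\qquad4^{J-1}h\le n. \tag{7}$$
We prove the lower bound $\frac1{24}\sqrt{Jh/n}$ by Assouad's method, and then choose $J$ and $h$. For $0\le k<J$, put
$$\epsilon_k=2^{-k}/\sqrt J,\qquad\gamma_k=\tfrac13\,2^k\sqrt{h/n}\le\tfrac13 .$$
Block $k$ consists of documents $(k,b)$ with $b\in\{\pm1\}^h$. Any remaining documents have zero features and label $-1$, and the loss ignores them.

**The loss.** Let $s^k$ be the scores in block $k$, and let $e_b$ denote the standard basis vectors of a block. Define
$$d_k(s)=\max_{l\le k}\min_b\|s^l-\epsilon_le_b\|_\infty,\qquad\chi_k(s)=\min\big\{\epsilon_k/4,\ (\epsilon_k/2-d_k(s))_+\big\}.$$
Let $b_k(s)$ be a top-scoring document of block $k$. Where $\chi_k(s)>0$, one score in the block exceeds $\epsilon_k/2$ and all others are smaller than $\epsilon_k/2$. So $b_k(s)$ is unique and locally constant there. For $y\in\{\pm1\}^m$, set
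$$\phi(s,y)=\sum_{k<J}\big(\epsilon_k/4-y_{k,b_k(s)}\,\chi_k(s)\big).$$
This function is non-negative and continuous.

To see that it is $1$-Lipschitz, note that each $\chi_k$ is $1$-Lipschitz and piecewise affine. Divide any line segment into finitely many pieces on which all $\chi_k$ are affine. Inside a piece, each $\chi_k$ is either identically zero, or positive with $b_k$ constant.

Suppose $\chi_k$ is non-constant on a piece. Inside that piece $0<\chi_k<\epsilon_k/4$, so $d_k>\epsilon_k/4$. For every $l>k$ we then have $d_l\ge d_k>\epsilon_l/2$, and hence $\chi_l=0$. Thus at most one summand of $\phi$ varies on each piece, and $\phi$ is $1$-Lipschitz.

**The distributions.** The feature space has an orthonormal basis $e_{k,g,b}$, where $k<J$, $g\in[4^k]$ and $b\in\{\pm1\}^h$. By (7), its dimension is at most $2mn$. The unknown parameter $\beta$ consists of vectors $\beta_{k,g}\in\{\pm1\}^h$.

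To generate an example, do the following independently for each $k$. Draw $g_k\in[4^k]$ and $t_k\in[h]$ independently and uniformly. Then draw a sign $z_k$ with mean $\gamma_k\beta_{k,g_k,t_k}$. Give document $(k,b)$ the feature vector $e_{k,g_k,b}$ and the label $z_kb_{t_k}$.

For a scoring function $F$, let
$$a_{k,g,t}(F)=\frac4{\epsilon_k}\,\mathbb E\big[\chi_k(F(X))\,b_k(F(X))_t\ \big|\ g_k=g\big]\in[-1,1].$$
This does not depend on $\beta$, because the law of $X$ does not. Averaging over $t_k$ and $z_k$ gives
$$L_\phi(F)=\sum_k\frac{\epsilon_k}4\Big(1-\frac{\gamma_k}{4^kh}\sum_{g,t}\beta_{k,g,t}\,a_{k,g,t}(F)\Big). \tag{8}$$
The vector $w_\beta=\sum_{k,g}\epsilon_ke_{k,g,\beta_{k,g}}$ has squared norm $\sum_k4^k\epsilon_k^2=1$. Its scores satisfy $d_k=0$ and $b_k=\beta_{k,g_k}$ for all $k$, so $a_{k,g,t}(w_\beta)=\beta_{k,g,t}$.

**The testing argument.** Draw $\beta$ uniformly, and let the algorithm see all the triples $(g_k,t_k,z_k)$ in its sample. Two parameters differing only at $(k,g,t)$ give sample distributions with KL divergence
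$$\frac n{4^kh}\,\gamma_k\log\frac{1+\gamma_k}{1-\gamma_k}\le\frac{3n\gamma_k^2}{4^kh}=\frac13 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Hence $\mathbb E[\beta_{k,g,t}\,a_{k,g,t}(\hat F)]\le1/2$. By (8),
$$\mathbb E\big[L_\phi(\hat F)-L_\phi(w_\beta)\big]\ge\sum_k\frac{\epsilon_k\gamma_k}8=\frac1{24}\sqrt{\frac{Jh}n}.$$
Some fixed $\beta$ attains at least this average.

**The parameters.** Since $24\sqrt3<42$, it suffices to arrange $Jh\ge\min\{n,\kappa/3\}$. If $n\le\log_2m$, take $J=1$ and $h=n$. Otherwise take
$$J=\min\big\{\lfloor m/2\rfloor,\ 1+\lfloor\log_4(n/\log_2m)\rfloor\big\},\qquad h=\lfloor\log_2(m/J)\rfloor .$$
Both choices satisfy (7). For the second choice, if $J=\lfloor m/2\rfloor$ then $Jh\ge m/3\ge\kappa/3$. If not, then $n/\log_2m<4^J$. This gives $1+n/M\le2\cdot4^J$, so $K\le2+2J\le4J$. Since $m/J<2^{h+1}$,
$$\kappa\le4J\log\Big(1+\frac m{4J}\Big)\le4J\log(1+2^{h-1})\le3Jh.\qquad∎$$

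### B. Proof of Theorem 2

The construction adapts the examples of Shalev-Shwartz et al. (2009) and Feldman (2016) on the failure of uniform convergence.

Index $2^h$ documents, and the feature coordinates, by $b\in\{\pm1\}^h$. To generate an example, draw a uniform $t\in[h]$ and an independent fair sign $z$. Document $b$ has feature vector $R_Xe_b$ if $zb_t=-1$. All other feature vectors and all labels are zero.

Put $A=W_2R_X$ and $\Gamma=\phi(Ae_b,0)-\phi(0,0)$. For $\phi=G_\phi\|\cdot\|_\infty$, we have $\Gamma=G_\phi A$. For ListNet, $\Gamma$ is also independent of $b$, and $\Gamma\ge A-A/m-\log m\ge A/4$ when $A\ge4\log m$.

The weight vector $W_2e_b$ has loss $\phi(0,0)+\Gamma(1-zb_t)/2$. Let $U_t$ be the sum of the signs $z$ over the sampled examples with index $t$. Then
$$\max_b\big(L_\phi(W_2e_b)-\hat L_\phi(W_2e_b)\big)=\max_b\frac\Gamma{2n}\sum_tb_tU_t=\frac\Gamma{2n}\sum_t|U_t| .$$
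We have $\mathbb EU_t^2=n/h\ge1$ and $\mathbb EU_t^4\le n/h+3(n/h)^2\le4(n/h)^2$. Hölder's inequality gives
$$\mathbb E|U_t|\ge\frac{(\mathbb EU_t^2)^{3/2}}{(\mathbb EU_t^4)^{1/2}}\ge\frac12\sqrt{\frac nh}.$$
The expected maximum is therefore at least $\frac\Gamma4\sqrt{h/n}$. ∎

### C. Proof of Lemma 5

For every $x$ and $k\ge0$, under $\mathbb E_k$,
$$2^{k/2}\langle x,u_k\rangle\ \text{ is }\ \Big(\sum_ax_a^2/c_{k,a}\Big)\text{-subgaussian}. \tag{9}$$
For $k\ge1$ this is Lemma 3(b) with the norm $\sqrt{2\Psi_k}$. For $k=0$ it is Hoeffding's lemma, since $c_{0,a}=1$ and $|\langle x,w\rangle|\le\|x\|_2$. Part (a) follows because $c_{k,a}\ge1$.

For (b), inequality (4) and martingale orthogonality give
$$2\mathcal I\le\sum_{k\ge0}\sum_ac_{k+1,a}\,\mathbb E\Delta_{k,a}^2 .$$
The terms with $c_{k+1,a}=1$ sum to at most $\mathbb E\|w\|_2^2\le1$. Every other term has $2^{-k}<2\lambda_a$. By Jensen's inequality and (9), such a term is at most $2^{-k}c_{k+1,a}/c_{k,a}\le2^{1-k}$. For fixed $a$, these terms sum to at most $8\lambda_a$. Hence $2\mathcal I\le9$.

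For (c), take $v_k(x)=\sum_{a:\,2^k\lambda_a>1/q}x_a^2/c_{k,a}$ and apply (9) to $\Pi_kx$. For fixed $a$, at most $1+\log_2q$ indices $k$ satisfy $1/q<2^k\lambda_a<1$. The sum of $1/c_{k,a}$ over the indices with $2^k\lambda_a\ge1$ is at most $2$. Thus $\sum_kv_k(x)\le\tau\|x\|_2^2\le\tau$.

For (d), both choices of $z_k$ satisfy $\mathbb Ez_{k,a}^2\le\mathbb Ew_a^2$. The left side equals
$$m\sum_a\ \sum_{k:\,2^k\lambda_a\le1/q}2^k\lambda_a\,\mathbb Ez_{k,a}^2\le\frac{2m}q\sum_a\mathbb Ew_a^2\le\frac{2m}q.\qquad∎$$

### D. Proof of Proposition 6

Put $\omega_i=\|p_i\|_1^2\in[0,1]$ and $q=m/\theta$. By Cauchy–Schwarz,
$$\langle p_i,X^{(i)}(w-w_k')\rangle^2\le\|p_i\|_1\sum_j|p_{ij}|\,\langle x_{ij},w-w_k'\rangle^2 .$$
Average over $w_k'$ and sum over $k$ with weights $2^k$. Since $p_i$ does not depend on $k$, the quantity to be bounded is at most $\frac1n\sum_i\mathbb E[\omega_i\max_jA(x_{ij})]$, where
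$$A(x)=\sum_{k\ge0}2^k\big(\langle x,u_k\rangle^2+\mathbb E_k\langle x,u_k\rangle^2\big).$$

Because $\mathbb E\|u_k\|_2^2\le d2^{-k}$, we have $u_k\to0$ and $u_k=\sum_{l\ge k}\Delta_l$ almost surely. Therefore
$$2^{k/2}\langle x,u_k\rangle=\sum_{l\ge k}2^{(k-l)/2}\cdot2^{l/2}\langle x,\Delta_l\rangle .$$
Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give $\sum_k2^k\langle x,u_k\rangle^2\le12\sum_k2^k\langle x,\Delta_k\rangle^2$.

Now let $\|x\|_2\le1$ and split $x=\Pi_kx+\Pi_k^\perp x$ in the $k$th term. Using Lemma 5(c) for the conditional variances, we obtain $A(x)\le24\,\Xi(x)+2\tau+T(x)$, where
$$\Xi(x)=\sum_k2^k\langle\Pi_kx,\Delta_k\rangle^2,\qquad T(x)=\sum_k2^k\big(24\langle\Pi_k^\perp x,\Delta_k\rangle^2+2\,\mathbb E_k\langle\Pi_k^\perp x,u_k\rangle^2\big).$$
Lemma 5(d) gives $\frac1n\sum_{i,j}\mathbb ET(x_{ij})\le52m/q=52\theta$.

Since $\Delta_k=\mathbb E_{k+1}u_k$, Jensen's inequality, Lemma 5(c) and (3) give
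$$\mathbb E_k\exp\big(2^k\langle\Pi_kx,\Delta_k\rangle^2/4\big)\le e^{v_k(x)/2}.$$
The vector $\Delta_k$ is determined by the first $k+1$ stages. The tower property and monotone convergence thus yield $\mathbb Ee^{\Xi(x)/4}\le e^{\tau/2}$. So $Z_i=\frac14\max_j\Xi(x_{ij})$ satisfies $\mathbb Ee^{Z_i}\le me^{\tau/2}$.

For any $t$, we have $\omega_iZ_i\le\omega_it+(Z_i-t)_+\le\omega_it+e^{Z_i-t-1}$. Taking $t=\log q+\tau/2-1>0$ gives
$$\frac1n\sum_i\mathbb E[\omega_iZ_i]\le\theta(\log q+\tau/2).$$
Collecting the three contributions,
$$\frac1n\sum_i\mathbb E\big[\omega_i\max_jA(x_{ij})\big]\le\theta\,(96\log q+50\tau+52)\le202\,\theta\log(eq).\qquad∎$$

### E. Proof of Theorem 10

Let $p^*=2\log(ed)$, and let $p\in(1,2]$ be its dual exponent. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Hence
$$\Psi_k(v)=2^{k-1}e\,(p^*-1)\|v\|_p^2$$
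is $1$-strongly convex with respect to $\sqrt{e2^k}\,\|\cdot\|_p$. Run the construction of Section 5 with these potentials.

After weighting by $2^{-k}$, the bounds (4) telescope. Since $\|\mu_k\|_p\le\|\mu_k\|_1\le1$, they give $\mathcal I\le e\log(ed)$.

Every document satisfies $\|x_{ij}\|_{p^*}^2\le d^{2/p^*}\le e$. So $2^{k/2}\langle x_{ij},u_k\rangle$ is $1$-subgaussian under $\mathbb E_k$, by Lemma 3(b) for $k\ge1$ and by Hoeffding's lemma for $k=0$. Thus (6) holds.

Take $N=\lceil\log_2n\rceil$ and divide the indices as in the proof of Theorem 8. This gives $\sum_{k<N}2^kV_k\le2M+4KM\le6KM$ and $V_N\le4M/n$. Proposition 4 completes the proof, since $2\sqrt{6e}+2<11$. ∎

### F. Proof of Proposition 11

Normalize $W_2=R_X=H_\phi=1$, and assume that $\mathcal F_2(r)$ is non-empty. We apply (5) to this compact class. Put $\theta=r/B$, $q=m/\theta$ and $g_i=\nabla_s\phi(X^{(i)}w,y^{(i)})$.

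Smoothness and non-negativity give $0\le f_i(w)+\langle g_i,s\rangle+\frac12\|s\|_\infty^2$ for all $s$. Minimizing over $s$ yields the self-bounding inequality $\|g_i\|_1^2\le2f_i(w)$ (cf. Srebro et al., 2010).

Write $D_{ik}=2^k\|X^{(i)}(w-w_k')\|_\infty^2$. Smoothness and $f_i(w_k')\ge0$ imply
$$\big(f_i(w)-f_i(w_k')\big)_+^2\le2\langle g_i,X^{(i)}(w-w_k')\rangle^2+2\min\{f_i(w),2^{-k}D_{ik}/2\}^2 . \tag{10}$$
Proposition 6 applies to $p_i=g_i/\sqrt{2B}$, and gives
$$\frac1n\sum_{i,k}2^k\,\mathbb E\langle g_i,X^{(i)}(w-w_k')\rangle^2\le404\,r\log(eq). \tag{11}$$

For the second term of (10), each coordinate of $2^{(k-1)/2}X^{(i)}(w-w_k')$ is $1$-subgaussian by Lemma 5(a). So (3) gives $\mathbb Ee^{D_{ik}/8}\le3m/2$. The variable $Y=(D_{ik}-8\log q)_+$ therefore satisfies $\Pr(Y>t)\le\frac32\theta e^{-t/8}$ for $t\ge0$. In particular, $\Pr(Y>0)\le\frac32\theta$ and $\mathbb EY^2\le\frac32\theta\cdot128$. It follows that
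$$\mathbb E\min\{B,2^{-k}Y/2\}^2\le\tfrac32\theta\min\{B,6\cdot2^{-k}\}^2 .$$
Using $D_{ik}\le8\log q+Y$ and $f_i(w)\le B$, we get
$$\mathbb E\min\{f_i(w),2^{-k}D_{ik}/2\}^2\le2\,\mathbb E\min\{f_i(w),2^{-k}\cdot4\log q\}^2+3\theta\min\{B,6\cdot2^{-k}\}^2 .$$
For $a,b\ge0$, summing two geometric series shows that $\sum_{k\ge0}2^k\min\{a,b2^{-k}\}^2\le4ab$. Since $\frac1n\sum_if_i(w)\le r$,
$$\frac1n\sum_{i,k}2^k\,\mathbb E\min\{f_i(w),2^{-k}D_{ik}/2\}^2\le32r\log q+72r\le72\,r\log(eq). \tag{12}$$
Substitute (10)–(12) into (5), and note that $18\cdot2\cdot(404+72)<131^2$. ∎

### G. Proof of Theorem 12

Like Tewari and Chaudhuri (2015), we use Theorem 6.1 of Bousquet (2002), in the following form. Let the losses lie in $[0,B]$. Let $\psi$ be positive and non-decreasing on $(0,\infty)$, with $\psi(r)/\sqrt r$ non-increasing. Suppose $\widehat{\mathfrak R}_n(\phi\circ\mathcal F_2(r))\le\psi(r)$ for all samples and all $r>0$, and let $r^\star$ be the largest solution of $\psi(r)=r$. Then, with probability at least $1-\delta$, every $w\in\mathcal F_2$ satisfies
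$$L_\phi(w)\le\hat L_\phi(w)+C'\big(\sqrt{\varepsilon L_\phi(w)}+\varepsilon\big),\qquad\varepsilon=r^\star+\frac{B(\log(1/\delta)+\log\log n)}n,$$
where $C'$ is an absolute constant.

Put $b=H_\phi W_2^2R_X^2/n$ and $\psi(r)=131\sqrt{br\log(e+emB/r)}$. This function has both monotonicity properties. It bounds the local complexity for $r\le B$ by Proposition 11, and for $r>B$ because $\mathcal F_2(r)=\mathcal F_2(B)$.

Its fixed point satisfies $r^\star=131^2\,b\log(e+emB/r^\star)\ge eb$. Hence $r^\star\le131^2\,b\log(e+mB/b)$, which gives $\varepsilon\le131^2D_0/n$. ∎
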